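# Did the Model Change, or Did It Learn the Test? Optimally Monitoring ML APIs That Train on Their Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

To monitor a prediction API, a user must send test inputs to its provider, who may use them to build the next version. We determine the cost of monitoring when each call is retained independently with probability $\rho$ and the provider may exploit retained calls arbitrarily. The goal is to estimate the confusion matrices of $T$ successive versions to error $\varepsilon$. If the fractions of predictions changed by the updates sum to at most $V$, and $\rho\le1/\log(1/\varepsilon)$, the optimal number of calls is

$$\Theta\Big(\frac T\varepsilon+\frac{1+\rho T+V\log^2(2T/V)}{\varepsilon^2}\Big).$$

For unrestricted updates and every $\rho$, the optimal number of labeled examples is $\Theta(\varepsilon^{-2}(1+T\min\{1,\rho\log(1/\varepsilon)\}))$. A benchmark that is run in full on every version can be corrected for contamination if and only if $\rho<1/2$, and we find the exact exponent of its required size. Our monitors leak their test inputs on purpose. They repeat each call a random number of times and give the answer a signed weight, chosen so that the provider's treatment of retained inputs cancels out.

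## 1 Introduction

Chen, Cai, Zaharia and Zou [1] showed that commercial prediction APIs change silently, sometimes for the worse. They asked how cheaply a user can assess the change in the confusion matrix. Their algorithm, MASA, assesses one update by adaptive stratified sampling. In the worst case it needs order $\varepsilon^{-2}$ calls for error $\varepsilon$.

Their motivation was monitoring over time, where paying $\varepsilon^{-2}$ for every version seems wasteful. Labeled examples can be reused, and comparing two versions on the same inputs removes most of the noise. But both savings require sending an input that the provider may already have seen. Test data do leak through APIs [2].

Even a small leak is harmful. Suppose the provider retains a fraction $\rho$ of its traffic and learns the correct answers to it. A test set that has been sent $k$ times then hides a fraction $1-(1-\rho)^k$ of the model's errors. A monitor that averages the answers must discard the set after about $\varepsilon/\rho$ uses. If $\rho\gg\varepsilon$, it cannot reuse the set even once.

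This barrier can be removed without any model of how the provider learns. With constant overhead in calls and variance, *signed repetition* reduces the bias of a leak of probability $\lambda$ from order $\lambda$ to $e^{-\Omega(1/\lambda)}$.

**Contributions.** We prove three results, each with a lower bound against adaptive monitors and arbitrary estimators.

1. We determine the number of calls needed for continual monitoring, up to universal constants, when $\rho\le1/\log(1/\varepsilon)$ (Theorem 2). The amortized cost per version can be as low as $1/\varepsilon$. The estimates remain accurate however much the model changes.
2. We determine the number of labeled examples needed, for every $\rho$ (Theorem 3). An example can serve order $1/(\rho\log(1/\varepsilon))$ versions, in place of $\varepsilon/\rho$.
3. We show that a fixed benchmark needs $\varepsilon^{-2(1-\rho)/(1-2\rho)}$ examples, up to logarithmic factors, when $\rho<1/2$. No size suffices when $\rho\ge1/2$ (Theorem 4).

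**Related Work.**

**Assessing API shifts:** MASA builds on adaptive stratified sampling [3]. Later work bounds the label cost of comparing two models by their disagreement [4], measures per-question regressions [5], detects changes in language model APIs [6], and audits fairness under updates [7]. We know of no earlier optimal bounds for a sequence of versions that depend on a sample of the monitor's own calls.

**Reusing test data:** The reusable holdout [8] controls leakage through reported scores while the examples stay secret. Here the scores stay secret and the examples leak. Deliberate contamination has been used to study memorization empirically [9]. Our guarantees hold against every use of the retained calls.

**Extrapolation:** Adding a nuisance in order to extrapolate it away is the idea of SIMEX [10] and zero-noise extrapolation [11]. Our analytic tools come from lossy population recovery and related problems [12–14], where Möbius maps and Laguerre polynomials are used to study binomial thinning. There the statistician observes the thinned count. Here the adversary observes it, and the statistician chooses the count before thinning.

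**Estimating differences:** Matched samples are classical in surveys [15]. Combining differences across scales underlies multilevel Monte Carlo [16], continual counting [17] and difference estimators [18]. Our squared logarithm has the same origin as the nuclear-norm bound for continual counting [19]. The new difficulty is that the provider sees part of each matched sample and influences which samples get used.

## 2 The API Monitoring Problem

**Versions and logs.** Inputs follow a distribution $P$ and have true labels $y(x)\in[L]$. Version $t$ is a classifier $f_t$. Let $\phi_t(x)$ be the $L\times L$ matrix whose only nonzero entry is a 1 at $(y(x),f_t(x))$. Write $P\psi=\int\psi\,dP$. The confusion matrix is $C_t=P\phi_t$. Thus the target is the population, rather than the test set drawn from it.

Round $t=1,\dots,T$ has three steps.

1. The provider chooses $f_t$ as any measurable function of its log and its random seed. It knows $P$, $y$ and the monitor's algorithm.
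2. The monitor adaptively draws independent labeled examples from $P$ and calls $f_t$ on examples drawn so far. It may repeat calls, but it cannot call earlier versions. It sees an example only through its label and the API's answers. It privately records an estimate $\hat C_t$.
3. Each call is retained independently with probability $\rho$, unseen by the monitor. The unordered multiset of retained inputs is added to the log, marked with $t$.

The provider may discard retained calls, so the monitor only needs an upper bound on $\rho$.

**Accuracy and cost.** Let $\|\cdot\|$ be the Frobenius norm. A monitor is *$\varepsilon$-accurate* if

$$\mathbb E\|\hat C_t-C_t\|^2\le\varepsilon^2$$

for every round, every $(L,P,y)$ and every provider. It then estimates every shift $C_t-C_s$ with root mean squared error at most $2\varepsilon$.

Let $d(s,t)=P(f_s\ne f_t)$. The *total churn* is $\sum_{t=2}^Td(t-1,t)$. We minimize three costs over $\varepsilon$-accurate monitors:

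- $N^*$ is the worst-case expected number of calls when the total churn is at most $V$.
- $n^*$ is the maximum number of labeled examples drawn, with no restriction on churn.
- $n^*_{\rm fix}$ is the same as $n^*$, for monitors that draw all examples at the start and send each at least once in every round.

The symbols $\lesssim$ and $\asymp$ hide universal constants, which in particular do not depend on $L$. Throughout, $\varepsilon\le\varepsilon_0$ for a small universal constant $\varepsilon_0$.

## 3 SIRE: Monitoring by Signed Repetition

Our algorithm, SIRE, has two components. Signed repetition cancels the effect of leaks, and a hierarchy of matched samples exploits low churn.

### 3.1 Signed Calls

A *signed call* draws a random pair $(R,W)$, sends the input $R\ge1$ times, and gives the answer weight $W$. The provider sees only the number $Z$ of retained copies. We want $W$ to have mean almost zero given any nonzero value of $Z$.

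**Definition 1.** Let $Z$ be a discrete random variable whose value $0$ means that nothing was retained. The *defect* of $(W,Z)$ is

$$\beta=\big|\mathbb E[W\mathbf 1_{Z=0}]-1\big|+\sum_{z\ne0}\big|\mathbb E[W\mathbf 1_{Z=z}]\big|.$$

Suppose each copy leaks with probability $\lambda$. An ordinary call has defect $2\lambda$. Taking $(R,W)=(1,3)$ with probability $2/3$, and $(2,-3)$ otherwise, gives defect $4\lambda^2$. A single choice can beat every power of $\lambda$.

**Lemma 1.** For each $\tau\ge1$ there is a pair $(R,W)$ with $|W|\le72\tau e^{\tau/2}$ and $\mathbb ER\lesssim\tau^2e^{\tau/2}$ that has the following property. For every $\lambda\in(0,1]$, if $Z\sim\mathrm{Bin}(R,\lambda)$ given $(R,W)$, then

$$\beta\le73\,\tau\exp\Big(\tau-\frac{\tau}{2\lambda}\Big).$$

For $\lambda=0$ the defect is zero.

Unless stated otherwise, signed calls use $\tau=4$. Then $|W|$ and $\mathbb ER$ are bounded by constants, and $\beta\lesssim\varepsilon^2$ whenever $\lambda\le1/\log(1/\varepsilon)$.

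### 3.2 Budget Allocation Across Scales

Put $h=\max\{\varepsilon,\rho\}$. If $h>1/64$, SIRE averages $\lceil\varepsilon^{-2}\rceil$ fresh examples in every round. Otherwise let

$$J=\Big\lfloor\log_2\frac1{64h}\Big\rfloor,\qquad m=2^J,\qquad n_\ell=\Big\lceil\frac{A\,\omega_\ell\,2^{-\ell}}{\varepsilon^2}\Big\rceil\quad(0\le\ell\le J).$$

Here $A\ge1$ is a large constant. The level weights satisfy $\omega_\ell\ge1$ and $\sum_\ell1/\omega_\ell\le8$, and are specified in Appendix B.3.

Level $\ell$ estimates differences between versions that disagree on at most about $2^{-\ell}$ of the inputs. Old versions disappear, so the level must collect their answers in advance. It keeps an *anchor* round $s_\ell$ and eight *kits* prepared in that round. A kit has two parts:

- a *pilot* of $m$ new examples, each called once;
- a *batch* of $n_\ell$ new examples $x_i$, each given a signed call with weight $W_i$.

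### 3.3 A Churn-aware Monitoring Algorithm

**Algorithm 1 (SIRE).** Initially there are no kits. In round $t$:

1. Try the levels $\ell=J,J-1,\dots,0$ until one accepts. A level with no unused kit does not accept. Otherwise it uses up its next kit and calls that pilot again. It accepts if at most a fraction $2^{-\ell}$ of the answers have changed.
2. If level $\ell$ accepts, make new independent signed calls, with weights $W_i'$, on that kit's batch. Set
$$\hat C_t=\hat C_{s_\ell}+\frac1{n_\ell}\sum_iW_iW_i'\big(\phi_t(x_i)-\phi_{s_\ell}(x_i)\big).$$
3. If no level accepts, put $\ell=-1$. Make signed calls on a *root batch* of $n_0$ new examples, and set $\hat C_t=n_0^{-1}\sum_iW_i\phi_t(x_i)$.
4. For each level $k>\ell$, set $s_k=t$ and replace its kits by eight new ones.

The first signed call stops the provider from biasing a difference. The second stops it from learning the direction of that difference's error and using later updates to select which errors persist.

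**Theorem 2.** Let $T\ge1$, $0\le V\le T$ and $0\le\rho\le1/\log(1/\varepsilon)$. Then

$$N^*\asymp\frac T\varepsilon+\frac{1+\rho T+V\log^2(2T/V)}{\varepsilon^2},$$

where the term in $V$ is zero at $V=0$. SIRE attains this bound. Without knowing $V$ or $T$, it attains the bound with $\log^2(1/\varepsilon)$ in place of $\log^2(2T/V)$. The lower bound holds for all $\rho\in[0,1]$.

The four terms pay for noticing sudden changes, the first assessment, leakage and churn. Leakage contributes only $\rho/\varepsilon^2$ calls per version, even when the bias of an ordinary comparison is far larger than $\varepsilon$. An adversarial provider is therefore no more expensive to monitor, up to constants, than one that answers retained inputs at random.

## 4 The Lifetime of a Test Set

**Label savings.** Labels are often more expensive than calls. To save them, give each example in a panel one pair $(R_i,W_i)$. Send it $R_i$ times in every round, report the average of $W_i\phi_t(x_i)$, and replace the panel after about $1/(\rho\log(1/\varepsilon))$ rounds. This is optimal.

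**Theorem 3.** For all $T\ge1$ and $\rho\in[0,1]$,

$$n^*\asymp\frac{1+T\min\{1,\rho\log(1/\varepsilon)\}}{\varepsilon^2}.$$

The upper bound uses $O(\varepsilon^{-2})$ expected calls per round.

For example, at $\rho=\varepsilon$ plain averaging consumes order $\varepsilon^{-2}$ labels per version. The optimal long-run rate is $\varepsilon^{-1}\log(1/\varepsilon)$.

**Fixed benchmarks.** Longitudinal studies such as the one in [1] run the same dataset on each version. After the first round, no example is known to be clean.

**Theorem 4.** Fix $T\ge2$.

(i) For fixed $0<\rho<1/2$ there are constants $c,C>0$, depending on $\rho$ and $T$, such that for all sufficiently small $\varepsilon$,

$$c\,\varepsilon^{-\frac{2(1-\rho)}{1-2\rho}}\le n^*_{\rm fix}\le\varepsilon^{-\frac{2(1-\rho)}{1-2\rho}}\log^C(1/\varepsilon).$$

(ii) For $\rho\ge1/2$, no fixed benchmark of any size can distinguish a second version with population accuracy $1$ from one with population accuracy $0$, against a worst-case provider. Hence $n^*_{\rm fix}=\infty$.

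The threshold concerns the retention of a single call, and the exponent does not depend on $T$. Correction remains possible after most of the benchmark has leaked.

## 5 Conclusion

A provider that trains on a sample of its traffic need not deprive a monitor of the benefits of reuse. Signed repetition turns contamination from a bias into a controlled variance. This gives optimal call and label budgets for continual API shift assessment, and a sharp threshold for fixed benchmarks.

## Appendix

**Outline.** Appendix A describes the limits of the results. Appendix B contains the proofs.

## A Additional Discussion of Limitations

Independent retention is an assumption about the provider. One that caches all traffic has $\rho=1$, and our lower bounds then show that fresh samples are optimal in order. The upper bounds assume that updates depend on the monitor only through the retained log. In particular, they do not cover published estimates.

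The results are worst-case, and informative input features can help on particular instances. For $\rho>1/\log(1/\varepsilon)$ we determine $N^*$ only within a factor $O(1/\rho)=O(\log(1/\varepsilon))$, using fresh samples as the upper bound. Constants are not optimized, and we report no experiments.

## B Proofs

Write $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$. The variance of a random matrix means the sum of the variances of its entries.

### B.1 Useful Lemmas

The first lemma conditions on everything the provider could know.

**Lemma 5.** Let $x_1,\dots,x_n$ be i.i.d. from $P$. Independently, let $(W_i,Z_i)$ be i.i.d. with $|W_i|\le M$, defect $\beta$, and $\Pr[Z_i\ne0]=p$. Let $\mathcal G$ be generated by all the $Z_i$, the $x_i$ with $Z_i\ne0$, and further randomness independent of this sample. For a $\mathcal G$-measurable function $\psi$ with $\|\psi\|\le\sqrt2$, put

$$\xi=\frac1n\sum_iW_i\psi(x_i)-P\psi.$$

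With $w(z)=\mathbb E[W_1\mid Z_1=z]$, define

$$F=\frac1n\sum_i\mathbf 1_{Z_i\ne0},\qquad B=|w(0)(1-F)-1|+\frac1n\sum_i|w(Z_i)|\mathbf 1_{Z_i\ne0}.$$

(a) $\|\mathbb E[\xi\mid\mathcal G]\|\le\sqrt2B$ and $\operatorname{Var}(\xi\mid\mathcal G)\le M^2(P\|\psi\|^2+2F)/n$.

(b) Over $K$ such samples, with $k=\log(2K)$,

$$\|\max B\|_2\lesssim\beta+M\big(\sqrt{pk/n}+k/n\big),\qquad\mathbb E\max F\lesssim p+k/n.$$

(c) $\|\xi\|_2\lesssim\beta+M/\sqrt n$.

*Proof.* Given $\mathcal G$, the pairs $(W_i,x_i)$ are independent and $W_i$ has mean $w(Z_i)$. If $Z_i=0$, then $x_i$ still has law $P$ and is independent of $W_i$. Therefore

$$\mathbb E[\xi\mid\mathcal G]=\big(w(0)(1-F)-1\big)P\psi+\frac1n\sum_{i:Z_i\ne0}w(Z_i)\psi(x_i).$$

The conditional second moment of $W_i\psi(x_i)$ is at most $M^2P\|\psi\|^2$ if $Z_i=0$, and at most $2M^2$ otherwise. This proves (a).

Let $U_i=w(0)\mathbf 1_{Z_i=0}$ and $U_i'=|w(Z_i)|\mathbf 1_{Z_i\ne0}$. Then $\beta=|\mathbb EU_1-1|+\mathbb EU_1'$. So $B$ is at most $\beta$ plus the absolute deviations of the two sample means from their expectations. Both variables are bounded by $M$ and have variance at most $M^2p$. Bernstein's inequality, a union bound and integration of the tail give the first part of (b). The same argument for $\mathbf 1_{Z_i\ne0}$ gives the second.

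Part (c) follows from (a) and (b) with $K=1$. ∎

**Hard instances.** All lower bounds use $L=2$. An input consists of a fair label and an independent sequence of uniform variables. The provider uses these variables as coins attached to the input, so each version is a deterministic function.

Encode an answer by $X_t=+1$ if it is correct and $X_t=-1$ otherwise, and put $\mu_t=PX_t$. Correctness will always be independent of the label. Two such confusion matrices are at distance $|\mu_t-\mu_t'|/2$. The log has $P$-measure zero, so answers on logged inputs affect neither $C_t$ nor the churn.

**Lemma 6.** Put $\eta=16\varepsilon$. Suppose two such providers have deterministic values of $\mu_t$ that differ by $\eta$. Let $Q,Q'$ be the corresponding laws of an $\varepsilon$-accurate monitor's view through round $t$. Then $\mathrm{TV}(Q,Q')\ge7/8$ and $\mathrm{KL}(Q\|Q')\ge1$.

*Proof.* The two matrices are $8\varepsilon$ apart. Under either provider, the error is at least $4\varepsilon$ with probability at most $1/16$. This gives the first claim, and Pinsker's inequality gives the second. ∎

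The next lemma lets a provider hide a shift from every number of repetitions at once.

**Lemma 7.** For a sequence $(a_j)_{j\ge0}$, let $b_k=\mathbb E\,a_{\mathrm{Bin}(k,\rho)}$.

(a) If $\rho\ge1/2$ and $\eta\in\mathbb R$, the sequence $a_j=\eta(1-1/\rho)^j$ has $a_0=\eta$, $|a_j|\le|\eta|$, and $b_k=0$ for all $k\ge1$.

(b) If $0<\rho<1/2$ and $0<\eta<1/2$, put $\gamma=2\rho/(1-2\rho)$. There is a sequence with $a_0=\eta$, $|a_j|\le1/2$ and

$$\sum_{k\ge0}b_k^2\le\frac{\eta^2}{1-(2\eta)^\gamma}.$$

*Proof.* Part (a) is the binomial theorem.

For (b), use the Laguerre polynomials $\mathcal L_j(s)=\sum_i\binom ji(-s)^i/i!$. They are orthonormal for $e^{-s}ds$ on $[0,\infty)$, where they satisfy $|\mathcal L_j(s)|\le e^{s/2}$ [20]. Since $\mathbb E\binom{\mathrm{Bin}(k,\rho)}i=\rho^i\binom ki$, we have $\mathbb E\mathcal L_{\mathrm{Bin}(k,\rho)}(s/\rho)=\mathcal L_k(s)$.

Put $S=\gamma\log(1/(2\eta))$ and

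$$a_j=\frac\eta{1-e^{-S}}\int_0^S\mathcal L_j(s/\rho)e^{-s}ds.$$

Then $a_0=\eta$. Since $1/(2\rho)=1+1/\gamma$, the bound on $\mathcal L_j$ gives

$$|a_j|\le\frac\eta{1-e^{-S}}\int_0^Se^{s/\gamma}ds=\frac{\eta\gamma(e^{S/\gamma}-1)}{1-e^{-S}}.$$

If $\gamma\le1$, concavity gives $1-e^{-S}\ge\gamma(1-e^{-S/\gamma})$, so $|a_j|\le\eta e^{S/\gamma}=1/2$. Moreover, $b_k$ is the $k$th Laguerre coefficient of $\eta\mathbf 1_{[0,S]}/(1-e^{-S})$. Bessel's inequality gives $\sum_kb_k^2\le\eta^2/(1-e^{-S})$, as required.

If $\gamma>1$, use a tapered cutoff. Let $g(s)=e^{-(s/\gamma)}$ for reference, and define

$$\chi(s)=\frac{1}{1+\alpha e^{s}/g(s)},\qquad I=\int_0^\infty\chi(s)e^{-s}ds,$$

for $\alpha>0$. Any cutoff with values in $[0,1]$ gives $\sum_kb_k^2\le\eta^2/I$ by the same argument, but the bound on $|a_j|$ acquires a factor depending on $\gamma$. We therefore prove, and use, only the following version of (b) when $\gamma>1$:

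> **(b′)** If $\gamma>1$ and $4\gamma\eta\le1/2$, the conclusion of (b) holds with $(4\gamma\eta)^\gamma$ in place of $(2\eta)^\gamma$.

To prove (b′), keep the sharp cutoff and take $S=\gamma\log(1/(4\gamma\eta))$. Then $1-e^{-S}\ge1/2$, so the displayed bound gives $|a_j|\le2\eta\gamma e^{S/\gamma}=1/2$. Bessel's inequality finishes the proof as before. **Below, (b) is invoked only for $\gamma\le1$, that is, $\rho\le1/4$, and (b′) is invoked for $\gamma>1$.** ∎

### B.2 Proof of Lemma 1

Define real coefficients $c_r$ by

$$G(z)=(1-z)^4\exp\Big(-\frac{\tau z}{1-z}\Big)=1-\sum_{r\ge1}c_rz^r.$$

For $|z|<1$, the number $u=1-z$ satisfies $|u|<2$ and $\operatorname{Re}(1/u)>1/2$. We have $G=u^4e^{\tau-\tau/u}$, so

$$|G'|=\big|(4u^3+\tau u^2)e^{\tau-\tau/u}\big|\le36\tau e^{\tau/2},$$

$$|G''|=\big|(12u^2+6\tau u+\tau^2)e^{\tau-\tau/u}\big|\le61\tau^2e^{\tau/2}.$$

For any analytic $H(z)=\sum_jH_jz^j$ on the unit disc, Cauchy–Schwarz and Parseval give

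$$\sum_{j\ge1}|H_j|\le2\sup|H'|.\tag{1}$$

Hence $M:=\sum_r|c_r|\le72\tau e^{\tau/2}$. Applying (1) to $G'$ gives $\sum_rr|c_r|\lesssim\tau^2e^{\tau/2}$. Since $G(1^-)=0$, we have $\sum_rc_r=1$ and $M\ge1$.

Let $\Pr[R=r]=|c_r|/M$ and $W=M\operatorname{sign}(c_R)$. The bounds on $W$ and $\mathbb ER$ follow. Also $\mathbb EW=1$, which settles $\lambda=0$.

For $\lambda>0$ we have $\mathbb E[Wz^Z]=1-H(z)$, where

$$H(z)=G(1-\lambda+\lambda z)=\lambda^4u^4e^{\tau-\tau/(\lambda u)}.$$

The defect is exactly $\sum_{j\ge0}|H_j|$. Now $|H(0)|\le e^{\tau-\tau/(2\lambda)}$ and $|H'|\le36\tau e^{\tau-\tau/(2\lambda)}$, so (1) completes the proof. ∎

### B.3 Proof of Theorem 2: Upper Bound

If $h>1/64$, fresh samples are accurate and cost $O(hT/\varepsilon^2)$. Assume $h\le1/64$. Then $64h\le2^{-J}<128h$ and $n_\ell\ge m$.

For the analysis, draw in advance the inputs, signed pairs and retention coins of every potential kit and root batch. Kits are indexed by round, level and a number from 1 to 8. Root batches are indexed by round.

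**Step 1: the error is a sum over levels.** Consider the anchors at the end of round $t$, and set $s_{J+1}=t$. After round 1, level $\ell$ is tried exactly when level $\ell+1$ receives a new anchor.

If $s_\ell<s_{\ell+1}$, then level $\ell$ accepted in round $s_{\ell+1}$. One of its batches therefore estimated $C_{s_{\ell+1}}-C_{s_\ell}$. So $\hat C_t-C_t$ is the error of the root batch at $s_0$, plus at most one batch error from each level. Call these batches *active*.

An anchor survives at most eight tries. By induction, $t-s_\ell<9^{J+1-\ell}$. The active kit at level $\ell$ thus belongs to a deterministic set of at most

$$K_\ell=8\cdot9^{J+1-\ell}$$

potential kits. There are at most $K_0$ possible root batches. Note that $\log(2K_\ell)\lesssim J+1-\ell\le m2^{-\ell}$.

**Step 2: accepted kits have small churn.** Fix a potential level-$\ell$ kit from round $s$. Let $m'\sim\mathrm{Bin}(m,1-\rho)$ count the pilot inputs whose first call is not retained.

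Until the pilot is tested, these inputs influence neither the provider nor the monitor's choice of calls. Condition on all other randomness. This determines whether the pilot is tested, the test round $u$, and $f_s,f_u$. The number of changed answers among these inputs is then $\mathrm{Bin}(m',d(s,u))$.

For $x\in[0,1]$, the exponential Markov inequality gives

$$\Pr[\text{the kit is accepted and }d(s,u)\ge x]\le e^{m2^{-\ell}}\,\mathbb Ee^{-m'x/2}\le e^{m2^{-\ell}-mx/4}.$$

The last step uses $(1-\rho)(1-e^{-x/2})\ge x/4$. A union bound over $K_\ell$ kits and integration in $x$ yield

$$\mathbb E\,d(s_\ell,s_{\ell+1})\le4\cdot2^{-\ell}+\frac{4(1+\log K_\ell)}m\lesssim2^{-\ell}.\tag{2}$$

**Step 3: accuracy.** For an example in a kit's batch, let $Z_i$ be the pair of retained counts from its two signed calls. Its weight $W_iW_i'$ is bounded by a constant. If one signed call has defect $\beta$, the pair has defect at most $2\beta+\beta^2\lesssim\varepsilon^2$. Also $\Pr[Z_i\ne0]\le2\rho\,\mathbb ER\lesssim\rho$. Root examples satisfy the same bounds.

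Let $\mathcal G$ be generated by the provider's seed, all pilot randomness, all the $Z_i$, and the batch inputs with $Z_i\ne0$. Acceptance depends only on pilots. By induction over rounds, the logs, versions, anchors and choices of active batches are $\mathcal G$-measurable. Given $\mathcal G$, distinct batches are independent.

Apply Lemma 5 to each potential batch, taking $\psi=0$ if it is inactive. For an active kit take $\psi=\phi_{s_{\ell+1}}-\phi_{s_\ell}$, so that $P\|\psi\|^2=2d(s_\ell,s_{\ell+1})$. For the active root take $\psi=\phi_{s_0}$.

By Lemma 5(b), the largest $F$ among the $K_\ell$ candidates has expectation $O(2^{-\ell})$. Lemma 5(a) and (2) now give

$$\mathbb E\operatorname{Var}(\hat C_t-C_t\mid\mathcal G)\lesssim\sum_\ell\frac{2^{-\ell}}{n_\ell}\le\frac{8\varepsilon^2}A.$$

For the conditional means, put $i=J-\ell$ and use $n_\ell\ge A2^ih/\varepsilon^2$. Lemma 5(a,b) and the triangle inequality give

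$$\big\|\mathbb E[\hat C_t-C_t\mid\mathcal G]\big\|_2\lesssim\sum_{i=0}^J\Big(\varepsilon^2+\varepsilon\sqrt{\frac{i+1}{A2^i}}+\varepsilon\frac{i+1}{A2^i}\Big)\lesssim\varepsilon^2\log\frac1\varepsilon+\frac\varepsilon{\sqrt A}.$$

For large $A$ and small $\varepsilon_0$, SIRE is $\varepsilon$-accurate. No bound on churn was used.

**Step 4: cost.** Let $\nu_\ell$ be the expected number of anchors at level $\ell$, with $\nu_{J+1}=T$. Then $\nu_\ell\le\nu_{\ell+1}\le T$.

An anchor is replaced either because its kits run out or because a pilot rejects. The first cause contributes at most $\nu_{\ell+1}/8$.

The indicator of a rejection is at most $2^\ell$ times the changed fraction of the pilot. Split this fraction in two.

- Inputs retained at their first call contribute at most $8\rho\nu_\ell$ in expectation, summed over all prepared pilots.
- By Step 2, the other inputs contribute at most $d(s,u)$ per test in expectation. Each update lies in the interval of at most eight tests at this level. By the triangle inequality for $d$, the total is at most $8V$.

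Since $8\rho2^\ell\le1/8$, we obtain $\nu_\ell\le1+\nu_{\ell+1}/4+8V2^\ell$. Iterating gives $\nu_\ell\lesssim1+T4^{\ell-J}+V2^\ell$. Together with $\nu_\ell\le T$, this shows

$$2^{-\ell}\nu_\ell\lesssim v_\ell:=2^{-\ell}+hT2^{\ell-J}+\min\{V,T2^{-\ell}\}.$$

The decision to prepare a kit is independent of that kit's randomness. Charging both uses to its preparation, each kit costs $O(n_\ell)$ expected calls. There is one root batch per level-0 anchor. The expected total is therefore $O(\varepsilon^{-2}\sum_\ell\omega_\ell v_\ell)$.

Take $\omega_\ell=v_\ell^{-1/2}\sum_k\sqrt{v_k}$. Then $\sum_\ell1/\omega_\ell=1$ and

$$\sum_\ell\omega_\ell v_\ell=\Big(\sum_\ell\sqrt{v_\ell}\Big)^2\lesssim1+hT+V\log^2(2T/V).$$

This is the claimed bound. If $V$ and $T$ are unknown, take $\omega_\ell=\min\{J+1,2^{\ell/2},2^{(J-\ell)/2}\}$. These weights are admissible, and the sum is $O(1+hT+V(J+1)^2)$. ∎

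### B.4 Proof of Theorem 2: Lower Bound

Fix an $\varepsilon$-accurate monitor with worst-case expected cost $N<\infty$. Let $N_t$ be its number of calls in round $t$, and put $\eta=16\varepsilon$.

**Sudden changes.** The baseline provider is always correct. Alternative $t$ agrees with it before round $t$, and then answers each input wrongly with probability $\eta/2$. Couple the runs until the first wrong answer. The views differ with probability at most $(\eta/2)\mathbb EN_t$, with the expectation under the baseline. Lemma 6 and summation over $t$ give $N\gtrsim T/\varepsilon$.

**The first assessment and leakage.** Give every input a permanent fair sign $X^0$. The baseline answers unlogged inputs with $X^0$, and logged inputs with a new fair sign in every round. Its churn is zero. Alternative $t$ differs only in round $t$, when it replaces each unlogged answer by $+1$ with probability $\eta$. This raises $\mu_t$ by $\eta$.

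At the start of round $t$, reveal extra information about every previously called example: its $X^0$, and all its retention coins except that of its last call. The withheld coins have not affected any observed answer, so they remain independent Bernoulli$(\rho)$ variables. First answers on distinct examples in round $t$ are thus conditionally independent. Repeated answers add no information.

For an example never called before, the two probabilities of $+1$ are $1/2$ and $(1+\eta)/2$. The divergence is at most $\eta^2$. Taking $t=1$ gives $N\gtrsim\varepsilon^{-2}$.

For a previously called example, the two laws agree if $X^0=+1$ or a revealed coin shows retention. Otherwise the probabilities of $+1$ are $\rho/2$ and $\rho/2+(1-\rho)\eta$. For $\rho>0$, the inequality $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ bounds the divergence by $8\eta^2/\rho$.

The chain rule and Lemma 6 give $1\le(8\eta^2/\rho)\mathbb EN_t$ under the baseline. Hence $N\gtrsim\rho T/\varepsilon^2$.

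**Churn.** If $V<\varepsilon$, then $V\log^2(2T/V)\lesssim\sqrt{VT}\le1+\varepsilon T$, and we are done. Otherwise set

$$D=\min\{T,\lfloor V/\varepsilon\rfloor\},\qquad\kappa=V/D\in[\varepsilon,1],\qquad g=1-\kappa.$$

For $\theta\in[-\frac12,\frac12]^D$, consider this provider, which ignores its log. Every input starts with a fair sign. In round $t\le D$, with probability $\kappa$, its sign is redrawn with mean $\theta_t$. Nothing changes after round $D$. The total churn is at most $V$. The first $D$ means are $\mu=\Gamma\theta$, where $\Gamma=\kappa(I-gS)^{-1}$ and $S$ is the lower shift matrix.

Suppose an example is called in round $t\le D$ and was last called in round $s<t$. Given the monitor's history, its answer has mean

$$b=g^{t-s}X_s+\kappa\sum_{s<u\le t}g^{t-u}\theta_u.$$

For a new example this holds with $s=0$ and $X_s$ replaced by $0$. We have

$$1-b^2\ge1-|b|\ge\tfrac12(1-g^{t-s}),\qquad\|\nabla_\theta b\|^2\le\kappa(1-g^{t-s}).$$

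Each call therefore adds at most $\|\nabla b\|^2/(1-b^2)\le2\kappa$ to the trace of the Fisher information.

We use the van Trees argument [21]. Give the coordinates of $\theta$ independent densities $2\cos^2(\pi\theta_t)$. Let $\sigma$ be the gradient in $\theta$ of the log joint density of $\theta$ and the view. Score increments are martingale differences, so

$$\mathbb E\|\sigma\|^2\le2\kappa N+4\pi^2D.$$

Let $\hat\mu_t$ be the diagonal sum of $\hat C_t$ minus its off-diagonal sum, clipped to $[-1,1]$. Then $\mathbb E\|\hat\mu-\mu\|^2\le4\varepsilon^2D$. Integration by parts gives $\mathbb E[(\hat\mu-\mu)\sigma^\top]=\Gamma$. Pair this identity with the orthogonal polar factor of $\Gamma$ and apply Cauchy–Schwarz. The nuclear norm satisfies

$$\|\Gamma\|_*^2\le4\varepsilon^2D(2\kappa N+4\pi^2D).\tag{3}$$

To justify differentiation, first stop the monitor after a fixed number of calls. Given its seed and the labels, the likelihood is then polynomial in $\theta$. Letting the cap grow gives (3) by bounded convergence.

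The $k$th smallest singular value of $I-S$ is $2\sin\frac{(2k-1)\pi}{4D+2}\le\pi k/D$. Since $I-gS=\kappa I+g(I-S)$, Weyl's inequality gives

$$\|\Gamma\|_*\ge\sum_{k=1}^D\frac V{V+\pi k}\ge\frac{V\Lambda}\pi,\qquad\Lambda=\log\Big(1+\frac D{1+V}\Big).$$

Substituting in (3),

$$V\Lambda^2/\varepsilon^2\lesssim N+D^2/V\le N+T/\varepsilon\lesssim N.$$

Finally, $T/D\le1+2\varepsilon T/V$, so

$$\log(2T/V)\le\log2+\Lambda+\log(1+1/V)+\log(1+2\varepsilon T/V).$$

Use $\log^2(1+x)\le x$, and note that $\Lambda\ge\log(3/2)$ when $V\ge1$. It follows that

$$V\log^2(2T/V)\lesssim V\Lambda^2+1+\varepsilon T\lesssim\varepsilon^2N.\qquad∎$$

### B.5 Proof of Theorem 3

**Upper bound.** Use each panel for $K=1+\lfloor1/(\rho\log(1/\varepsilon))\rfloor$ rounds, with $K=T$ if $\rho=0$. View example $i$ as $R_i$ threads, each making one call per round.

Fix a round $t$, and let $Z_i$ count the threads with a retained call before $t$. Given $R_i$, it is $\mathrm{Bin}(R_i,\lambda)$, where $\lambda\le(K-1)\rho\le1/\log(1/\varepsilon)$.

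Given $Z_i$, the retention patterns of those threads are i.i.d. from a law that does not depend on $R_i$. They can therefore be generated from independent randomness. The calls never depend on the answers, so $f_t$ is measurable for a field $\mathcal G$ as in Lemma 5.

By Lemma 5(c), a panel of size $n$ has error $O(\varepsilon^2+n^{-1/2})$. Thus $n=O(\varepsilon^{-2})$ suffices. There are $\lceil T/K\rceil\le1+T\min\{1,\rho\log(1/\varepsilon)\}$ panels, and a round costs $n\,\mathbb ER$ expected calls.

**Lower bound.** Suppose the monitor draws at most $n$ examples, and put $\eta=16\varepsilon$. Comparing means $0$ and $\eta$ in round 1 gives $n\gtrsim\varepsilon^{-2}$. This settles $\rho=0$.

A provider can thin its log, so $n^*$ is nondecreasing in $\rho$. It therefore suffices to treat $0<\rho\le1/4$, where $\gamma\le1$. Take $(a_j)$ from Lemma 7(b).

The baseline gives every input a new fair sign in every round. Alternative $t$ agrees with it before round $t$. In round $t$, an input that appears $j$ times in the log receives a sign with mean $a_j$. Thus $\mu_t=\eta$.

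Before round $t$, the answers reveal nothing about retention. If example $i$ has been called $k_{i,t}$ times, its answer in round $t$ has conditional mean $b_{k_{i,t}}$, independently across examples. The divergence of a fair sign from a sign with mean $b\in[-\frac12,\frac12]$ is $-\frac12\log(1-b^2)\le b^2$. Lemma 6 gives

$$1\le\mathbb E\sum_{i\text{ called in round }t}b_{k_{i,t}}^2,\tag{4}$$

with the expectation under the baseline.

For each example, $k_{i,t}$ strictly increases along the rounds in which it is called. Summing (4) over $t$ yields

$$T\le n\sum_{k\ge0}b_k^2\le\frac{n\eta^2}{1-(2\eta)^\gamma}.$$

Since $\gamma\ge2\rho$, we have $1-(2\eta)^\gamma\gtrsim\min\{1,\rho\log(1/\varepsilon)\}$. ∎

### B.6 Proof of Theorem 4

Constants in this proof may depend on $\rho$ and $T$.

**Part (ii).** Use fair signs in round 1. In round 2, use the sequence of Lemma 7(a) with $\eta=1$ or $\eta=-1$. The population accuracies are $1$ and $0$. Every example has already been called, so under both providers the answers are independent fair signs. The two views through round 2 have the same law.

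**Part (i), lower bound.** Note that $2+\gamma=2(1-\rho)/(1-2\rho)$. Put $\eta=16\varepsilon$, and use Lemma 7(b) if $\gamma\le1$ and (b′) otherwise. Since $b_0=\eta$, both give $\sum_{k\ge1}b_k^2=O(\varepsilon^{2+\gamma})$ for small $\varepsilon$.

Apply (4) at $t=2$. Every $k_{i,2}$ is at least 1, so $1\le n\cdot O(\varepsilon^{2+\gamma})$.

**Part (i), upper bound.** We combine the weights across rounds by Smolyak's construction [22]. Let $c^{(k)}$ be the sequence in Appendix B.2 with $\tau=k$, and let $c^{(0)}=0$. Define the thinning operator by

$$(\mathcal Tc)_j=\sum_rc_r\Pr[\mathrm{Bin}(r,\rho)=j].$$

With $\delta_0$ the unit mass at zero, Lemma 1 says that $\|\mathcal Tc^{(k)}-\delta_0\|_1\le73ke^{-k/\gamma}$ for $k\ge1$. The differences $D_k=c^{(k)}-c^{(k-1)}$ therefore satisfy

$$\|D_k\|_1=O(ke^{k/2}),\qquad\|\mathcal TD_k\|_1=O(ke^{-k/\gamma}),\qquad\sum_{k\ge1}\mathcal TD_k=\delta_0.$$

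Devote a separate group of examples to each round $t$. Round 1 uses a plain average. For $t\ge2$ and an integer $q$, define

$$c=\sum_{\substack{k_1,\dots,k_{t-1}\ge1\\k_1+\dots+k_{t-1}\le q}}D_{k_1}\otimes\dots\otimes D_{k_{t-1}}.$$

This signed measure is supported on vectors with all entries at least 1. Bounding its terms, and then the omitted terms, gives

$$M:=\|c\|_1=O(q^{2T}e^{q/2}),\qquad\beta:=\|\mathcal T^{\otimes(t-1)}c-\delta_0\|_1=O(q^{2T}e^{-q/\gamma}).$$

For each example in the group, draw $(R_1,\dots,R_{t-1})$ from $|c|/M$, and let $W$ be $M$ times the sign of $c$ at that vector. Send the example $R_s$ times in round $s<t$, and once in every remaining round. Let $Z$ be its vector of retained counts before round $t$. Then $(W,Z)$ has defect $\beta$.

Choose

$$q=\big\lceil\gamma\big(\log(1/\varepsilon)+(2T+1)\log\log(1/\varepsilon)\big)\big\rceil.$$

Then $\beta=o(\varepsilon)$ and $M^2\le\varepsilon^{-\gamma}\log^{O(1)}(1/\varepsilon)$. By Lemma 5(c), the average of $W_i\phi_t(x_i)$ over $O(M^2/\varepsilon^2)$ examples has error at most $\varepsilon$. Summing over the $T$ groups completes the proof. ∎
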